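# No Borel notion of solution to the extended HJB system characterizes equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth candidates, solving the extended HJB system is necessary and sufficient for equilibrium in time-inconsistent stochastic control. We show that no notion of generalized solution that defines a Borel, or even an analytic, set extends this equivalence to candidates that are locally Lipschitz in the state. Equilibrium has its usual meaning, with the condition imposed at every time and state. We give two problems with smooth data and controlled volatility, one of them uniformly elliptic, in which the equilibria within a compact family of such candidates form a complete coanalytic set. The regularity threshold is sharp: for bounded coefficients and compact control sets, one continuous derivative in the state yields a viscosity characterization. We also show that existence of an equilibrium is not a Borel property of the data, even for smooth uniformly elliptic problems in dimension four.

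**AMS MSC2020:** 93E20; 49L25; 35Q91; 03E15.

**Keywords:** Coanalytic set, Extended HJB system, Subgame perfect Nash equilibrium, Time-inconsistent stochastic control, Viscosity solution.

## 1 Introduction

Let $X^{\mathbf u}$ be a diffusion governed by a feedback control $\mathbf u$, and let the reward at time $t$ in state $x$ be
$$
J(t,x,\mathbf u)=\mathbb E_{t,x}[F(x,X_T^{\mathbf u})]+G(x,\mathbb E_{t,x}[X_T^{\mathbf u}]). \tag{1}
$$
Dynamic programming fails for such rewards. One looks instead for an equilibrium, meaning a control from which no player $(t,x)$ gains, to first order, by deviating for a short time.

Björk, Khapko and Murgoci [1] proved that a smooth solution of their extended HJB system gives an equilibrium. They conjectured the converse and pointed to viscosity solutions as the natural tool. Lindensjö [8] proved the converse for regular equilibria, for which the control is continuous and the auxiliary functions are $C^{1,2}$ and suitably integrable; see also [3]. Yong [13] had observed that it is unclear how viscosity solutions of equilibrium HJB equations should be defined.

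For non-exponential discounting there are now answers that do not rely on smoothness. Hernández and Possamaï [4] relate a variant of the equilibrium concept to a system of backward SDEs. Lü, Ma and Wang [9, Theorems 1.4 and 2.1] allow relaxed feedbacks and degenerate controlled volatility. They characterize the equilibria with continuous cost functions both by viscosity inequalities and as limits of an approximation scheme. Rewards that depend on the current state are studied by Schauder theory in [7] and by probabilistic methods in [11].

We show that a characterization of this kind is impossible for (1). The usual notions of generalized solution define Borel or analytic sets of functions (Remark 3.3), whereas the set of equilibria need not be analytic. Any such notion must therefore give up either the necessity theorem of [8] or the verification theorem of [1]. To our knowledge, no obstruction of this type has been proved before.

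Two ingredients come from earlier work. The coding of trees by nested intervals follows the standard proof of Mazurkiewicz's theorem that the everywhere differentiable functions do not form a Borel set [10], [5, Section 33.D]. The function $S$ in (2) modifies Silvestre's singular solution of a parabolic equation in nondivergence form [12], whose version of degree one corresponds to $b=1$.

Section 2 gives the definitions. Section 3 proves the main result, Theorem 3.9, in which all auxiliary functions are locally Lipschitz in the state. Section 3.1 shows that the obstruction disappears if they are continuously differentiable in the state. Section 3.2 adds a running reward and proves the same lower bound for the question of whether an equilibrium exists.

### 1.1 Two time-inconsistent problems

Each of the two terms in (1) can cause the obstruction. In both problems below, time runs over $[-1,1]$ and $T=1$.

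**Problem I (a covariance criterion).** The state is $x=(\xi,z^1,z^2)\in\mathbb R^3$, the control set is $U=[0,1]\times[-1,1]^2$, and
$$
d\xi_s=u_0\,dW_s,\quad dZ^1_s=u_1\,ds,\quad dZ^2_s=u_2\,ds,\qquad J(t,x,\mathbf u)=\operatorname{Cov}_{t,x}(Z^1_T,Z^2_T).
$$
Here $F$ and $G$ are quadratic and do not depend on the current state.

**Problem II (a state dependent reward).** The state is $x=(w,\xi,z)\in\mathbb R\times\mathbb R\times\mathbb R^2$ and $U=[\lambda,\Lambda]\subset(0,\infty)$. With a four-dimensional Wiener process $(W^w,W^\xi,W^z)$,
$$
dw_s=dW^w_s,\quad d\xi_s=dW^\xi_s,\quad dZ_s=\sqrt u\,dW^z_s,\qquad J(t,x,\mathbf u)=\mathbb E_{t,x}[(w_T-w)S(1,Z_T)],
$$
where
$$
S(t,z)=\frac{|z|^2-bt}{\sqrt{t+|z|^2}},\qquad t\ge0,\qquad S(0,0)=0. \tag{2}
$$
The constants $b,\lambda,\Lambda$ are fixed in Lemma 3.6. This problem is uniformly elliptic and has $G=0$.

## 2 Problem formulation

It is convenient to let time start at $-1$. On $[-1,T]$ we study the $n$-dimensional equation
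$$
dX_s=\mu(s,X_s,\mathbf u(s,X_s))\,ds+\sigma(s,X_s,\mathbf u(s,X_s))\,dW_s,\qquad X_t=x. \tag{3}
$$
We write $F=F(y,x)$ and $G=G(y,m)$, so that $y$ is always the state of the evaluating player.

**Assumption 2.1.** The control set $U\subset\mathbb R^k$ is compact. The coefficients $\mu,\sigma$ are bounded, continuous, and Lipschitz in $(t,x)$ uniformly in $u\in U$. The functions $F,G$ are $C^2$, and their derivatives of order at most two grow at most polynomially.

Problems I and II satisfy this assumption.

**Definition 2.2.** A Borel map $\mathbf u:[-1,T]\times\mathbb R^n\to U$ is *admissible* if (3) has a pathwise unique strong solution for every $(t,x)$. An admissible control $\hat{\mathbf u}$ *generates* the quadruple $(\hat{\mathbf u},V,f,g)$ given by
$$
V(t,x)=J(t,x,\hat{\mathbf u}),\qquad f(t,x,y)=\mathbb E_{t,x}[F(y,X_T^{\hat{\mathbf u}})],\qquad g(t,x)=\mathbb E_{t,x}[X_T^{\hat{\mathbf u}}].
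$$

The solutions are then unique in law and have the Markov property. The next definition is the one used in [1, 8].

**Definition 2.3 (Equilibrium).** Given admissible $\hat{\mathbf u},\mathbf u$ and $t<T$, let $\mathbf u_h$ equal $\mathbf u$ at times in $[t,t+h)$ and $\hat{\mathbf u}$ afterwards. The *gain* from this deviation is
$$
\mathcal G_h=J(t,x,\mathbf u_h)-J(t,x,\hat{\mathbf u}).
$$
The control $\hat{\mathbf u}$, and the quadruple it generates, is an *equilibrium* if $\limsup_{h\searrow0}\mathcal G_h/h\le0$ for all $(t,x)\in[-1,T)\times\mathbb R^n$ and all admissible $\mathbf u$.

Conditioning at time $t+h$ gives
$$
\mathcal G_h=\mathbb E_{t,x}[f(t+h,X^{\mathbf u}_{t+h},x)]+G\big(x,\mathbb E_{t,x}[g(t+h,X^{\mathbf u}_{t+h})]\big)-V(t,x). \tag{4}
$$

We also need some terms from descriptive set theory.

**Definition 2.4.**

- A subset of a Polish space is *analytic* if it is the continuous image of a Borel subset of a Polish space. It is *coanalytic* if its complement is analytic.
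- A coanalytic set is *complete* if every coanalytic subset of $\mathbb N^{\mathbb N}$ is its preimage under some continuous map.
- A *tree* is a nonempty set of finite sequences of positive integers that is closed under taking initial segments. With the topology of pointwise convergence of indicator functions, the trees form a compact metrizable space $\mathrm{Tr}$.
- A tree is *well-founded* if it has no infinite branch.

Borel sets are analytic, and so are continuous images and preimages of analytic sets. We use the following classical result [5, Sections 27.A and 32.B].

**Theorem 2.5.** *The well-founded trees form a complete coanalytic subset of $\mathrm{Tr}$. A complete coanalytic set is not analytic.*

## 3 The main result

For $u\in U$ let
$$
\mathbf A^u=\partial_t+\mu(t,x,u)\cdot\nabla_x+\tfrac12\operatorname{tr}\big(\sigma\sigma^T(t,x,u)\nabla_x^2\big).
$$

**Definition 3.1 (Extended HJB system).** The system consists of
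$$
\mathbf A^{\hat{\mathbf u}}f(\cdot,\cdot,y)=0,\qquad \mathbf A^{\hat{\mathbf u}}g=0,
$$
$$
\sup_{u\in U}\{\mathbf A^uV-L^u\}=0, \tag{5}
$$
with the supremum attained at $\hat{\mathbf u}(t,x)$. The terminal conditions are $f(T,x,y)=F(y,x)$, $g(T,x)=x$ and $V(T,x)=F(x,x)+G(x,x)$. Here
$$
L^u(t,x)=\mu\cdot(f_y+G_y)+\tfrac12\operatorname{tr}\big[\sigma\sigma^T(2f_{yx}+f_{yy}+K^T\nabla^2G\,K)\big],\qquad K=\binom{I}{g_x}.
$$
The derivatives of $f$ are evaluated at $(t,x,x)$ and those of $G$ at $(x,g(t,x))$.

For smooth functions, the chain rule shows that this is the system of [1, 8].

Let $T=1$. Let $\mathcal X$ be the set of quadruples $(\mathbf u,V,f,g)$ in which $V,f,g$ are continuous and the $U$-valued map $\mathbf u$ is continuous on each of $[-1,0]\times\mathbb R^n$ and $(0,1]\times\mathbb R^n$. Locally uniform convergence on the respective domains makes $\mathcal X$ a Polish space.

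**Definition 3.2.** For a fixed problem, a *notion of solution* is a set $\mathcal S\subset\mathcal X$, whose members are declared to solve the system. The notion is *Borel* or *analytic* if the set $\mathcal S$ is.

A notion defined for a larger class of quadruples is simply restricted to $\mathcal X$.

**Remark 3.3.** The customary ways of weakening a PDE give analytic notions.

- Distributional identities and inequalities can be checked on countably many test functions, and Sobolev regularity is a Borel condition.
- The failure of a viscosity inequality is witnessed by a point, a quadratic polynomial and a radius. Suppose the Hamiltonian is jointly Borel in the quadruple, the point and the jet, and semicontinuous in the last two. Then the pairs of a quadruple and a witness form a Borel set with $\sigma$-compact sections. The projection of such a set is Borel by the Arsenin–Kunugui theorem [5, Theorem 18.18].
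- One may require the existence of an approximating sequence, a measure or a solution of a backward SDE. If this object ranges over a Polish space and is subject to Borel conditions, the resulting notion is analytic.

The proof of Theorem 3.9 rests on Propositions 3.5 and 3.8, which attach a control to every tree. Both use the following intervals. For finite sequences $\nu$ of positive integers define
$$
c_\emptyset=0,\quad r_\emptyset=1,\qquad c_{\nu k}=c_\nu+4^{-k}r_\nu,\quad r_{\nu k}=16^{-k}r_\nu,\qquad I_\nu=[c_\nu-r_\nu,c_\nu+r_\nu].
$$
The intervals $I_{\nu k}$, $k\ge1$, are pairwise disjoint subsets of $(c_\nu,c_\nu+r_\nu)$. Hence all the left halves $I_\nu^-=(c_\nu-r_\nu,c_\nu)$ are pairwise disjoint. For each $\delta>0$, only finitely many $\nu$ have $r_\nu\ge\delta$.

**Lemma 3.4.** *Let $\tau$ be a tree.*

*(i) If $\tau$ is not well-founded, some $\xi\in\mathbb R$ belongs to $I_\nu$ for infinitely many $\nu\in\tau$.*

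*(ii) If $\tau$ is well-founded, then for all $\xi\in\mathbb R$ and $M>0$, only finitely many $\nu\in\tau$ satisfy $|\xi-c_\nu|\le Mr_\nu$.*

*Proof.* For (i), intersect the intervals along a branch.

For (ii), suppose the set $E$ of such $\nu$ is infinite. If a sequence $\pi k$ has an extension in $E$, then $|\xi-c_{\pi k}|\le(M+1)r_{\pi k}$. Equivalently,
$$
\big|4^k(\xi-c_\pi)/r_\pi-1\big|\le(M+1)4^{-k}.
$$
For fixed $\pi$ this holds for only finitely many $k$. Thus, if $\pi$ has infinitely many extensions in $E$, so does some $\pi k$. Starting from $\emptyset$ we obtain an infinite branch of $\tau$, a contradiction. $\square$

Choose nonzero $\psi_1,\psi_2\in C_c^\infty((-1,0))$ with disjoint supports, $0\le\psi_1\le1$ and $-1\le\psi_2\le0$. For a tree $\tau$ put
$$
\gamma_i(\xi)=\sum_{\nu\in\tau}r_\nu\,\psi_i\Big(\frac{\xi-c_\nu}{r_\nu}\Big),\qquad \mathbf u_\tau(t,x)=(0,\gamma_1(\xi),\gamma_2(\xi)).
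$$

**Proposition 3.5.** *In Problem I, the control $\mathbf u_\tau$ is Lipschitz and admissible, and its quadruple depends continuously on $\tau$. It is an equilibrium if and only if $\tau$ is well-founded.*

*Proof.* The term indexed by $\nu$ is supported in $I_\nu^-$. Hence the series converge uniformly, $|\gamma_i|\le1$, $\gamma_1\gamma_2=0$, and $\gamma_i$ has Lipschitz constant at most $\max|\psi_i'|$. So $\mathbf u_\tau$ is admissible. Under $\mathbf u_\tau$ the motion is deterministic, and
$$
g=\big(\xi,\ z^1+(1-t)\gamma_1(\xi),\ z^2+(1-t)\gamma_2(\xi)\big),\qquad f=g_2g_3,\qquad V=0. \tag{6}
$$
If two trees agree on the finitely many $\nu$ with $r_\nu\ge\delta$, their functions $\gamma_i$ differ by at most $\delta$. This proves continuity in $\tau$.

By (4), $\mathcal G_h=\operatorname{Cov}(Y_1,Y_2)$ with $Y_i=Z^i_{t+h}+(1-t-h)\gamma_i(\xi_{t+h})$. Suppose $\gamma_1$ and $\gamma_2$ are differentiable at $\xi$. They are Lipschitz and $\mathbb E|\xi_{t+h}-\xi|^4\le Ch^2$. Therefore $Y_i$ is the sum of a constant, the variable $(1-t)\gamma_i'(\xi)(\xi_{t+h}-\xi)$, and a remainder with $L^2$ norm $o(\sqrt h)$. It follows that, uniformly over all deviations,
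$$
\mathcal G_h=(1-t)^2\gamma_1'(\xi)\gamma_2'(\xi)\,\mathbb E(\xi_{t+h}-\xi)^2+o(h). \tag{7}
$$

Let $\tau$ be well-founded. If $\xi\in I_\nu^-$ for some $\nu\in\tau$, then both $\gamma_i$ are smooth near $\xi$ and $\gamma_1'(\xi)\gamma_2'(\xi)=0$.

At any other point $\gamma_i(\xi)=0$, and we claim that $\gamma_i'(\xi)=0$. If not, there are $\delta>0$ and $\xi_j\to\xi$ with $|\gamma_i(\xi_j)|\ge\delta|\xi_j-\xi|>0$. Each $\xi_j$ lies in the support of a term $\nu_j\in\tau$. Then $r_{\nu_j}\ge\delta|\xi_j-\xi|$, and so
$$
|\xi-c_{\nu_j}|\le(1+1/\delta)r_{\nu_j}.
$$
Each support is compact and misses $\xi$, so infinitely many of the $\nu_j$ are distinct. This contradicts Lemma 3.4(ii). Thus $\gamma_1'\gamma_2'=0$ everywhere, and $\mathbf u_\tau$ is an equilibrium by (7).

Now let $\tau$ not be well-founded, and take $\xi$ from Lemma 3.4(i). Use the constant deviation $(1,0,0)$ and $h=r_\nu^2$, where $\nu\in\tau$ and $\xi\in I_\nu$. Since $\gamma_1\gamma_2=0$ and $\gamma_2\le0\le\gamma_1$,
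$$
\mathcal G_h=(1-t-h)^2\prod_{i=1}^2\mathbb E|\gamma_i(\xi+W_h)|\ \ge\ (1-t-h)^2\,h\prod_{i=1}^2\min_{|p|\le1}\mathbb E|\psi_i(p+W_1)|.
$$
The last product is positive, and such $h$ can be arbitrarily small. Hence $\mathbf u_\tau$ is not an equilibrium. $\square$

Problem II needs more work. We must produce singularities from a smooth terminal reward, and the state equation must keep a unique strong solution when it starts at one of them. For $t\ge0$ and $(t,z)\ne(0,0)$ write
$$
d=\sqrt{t+|z|^2},\qquad\theta=t/d^2\in[0,1].
$$
For $0<b<1$ we have $|S|\le d$ and $S=d-(1+b)t/d$. Using $\Delta_zd=(1+\theta)/d$ and $\Delta_zd^{-1}=(1-3\theta)/d^3$, we find
$$
-2S_t=\frac{N(\theta)}d,\qquad\Delta_zS=\frac{D(\theta)}d,
$$
where
$$
N(\theta)=b+(1+b)(1-\theta)>0,\qquad D(\theta)=1-b\theta+3(1+b)\theta^2>0.
$$
Thus $S_t+\frac12a_*\Delta_zS=0$ with $a_*=N(\theta)/D(\theta)$.

**Lemma 3.6.** *(i) There is $b\in(0,1)$ such that $t|\nabla_z\sqrt{a_*}|^2\le2/5$ for $t>0$.*

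*(ii) Fix such a $b$, and set $\lambda=\frac12\min a_*$ and $\Lambda=2\max a_*$. Let $u_s=\Lambda$ when $W^w_s>0$ and $u_s=\lambda$ otherwise, where $W^w_0=0$, and let $Z_h=\int_0^h\sqrt{u_s}\,dW^z_s$. Then $\mathbb E[W^w_hS(h,Z_h)]=c_0h$ for a constant $c_0>0$.*

*Proof.* (i) We have $t|\nabla_z\theta|^2=4\theta^3(1-\theta)$. Therefore
$$
t|\nabla_z\sqrt{a_*}|^2=\frac{1-\theta}{N}\cdot\frac{\theta^3(N'D-ND')^2}{D^3}.
$$
The first factor is at most one. The second is continuous in $(b,\theta)\in[0,\frac12]\times[0,1]$. At $b=0$ it equals
$$
\Big(\frac\theta{1+3\theta^2}\Big)^3(1+6\theta-3\theta^2)^2\le\frac{16}{(2\sqrt3)^3}=\frac2{3\sqrt3}<\frac25 .
$$
So any sufficiently small $b>0$ works.

(ii) By scaling we may take $h=1$. Let $O$ be the time that $W^w$ spends above zero in $[0,1]$. Conditioning on $W^w$ gives
$$
c_0=\mathbb E\big[W_1^w\,\Phi(\lambda+(\Lambda-\lambda)O)\big],\qquad\Phi(v)=\mathbb E\,S(1,W^z_v).
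$$
The function $\Phi$ is strictly increasing because $\Delta_zS>0$. Now condition on the bridge $(W^w_s-sW^w_1)_{s\le1}$, which is independent of $W_1^w$. Then $O$ is a nondecreasing function of $W_1^w$, with limits $0$ and $1$. A standard normal variable has positive covariance with any bounded, nondecreasing, nonconstant function of itself. Hence $c_0>0$. $\square$

We shall multiply $S$ by a slowly varying amplitude that carries the tree.

**Lemma 3.7.** *For each tree $\tau$ there is a smooth function $B=B_\tau:\mathbb R\times(0,\infty)\to[0,\infty)$ with the following properties.*

*(i) $B(\xi,r)=0$ for $r\ge1$. Its derivatives of order $j\ge1$ are bounded by $C_jr^{-j}$, with $C_j$ independent of $\tau$.*

*(ii) $|B(\xi',r')-B(\xi,r)|\le4+|\xi'-\xi|/r+|\log(r'/r)|$.*

*(iii) For each $\delta>0$, the restriction of $B_\tau$ to $\{r\ge\delta\}$ is locally constant in $\tau$.*

*(iv) If $\tau$ is well-founded, then $B(\xi,r)\to\infty$ as $r\searrow0$, for every $\xi$. Otherwise there are $\xi$ and $r_j\to0$ with $B(\xi,r_j)\le3$.*

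*Proof.* Put
$$
\omega(\xi,r)=\max\Big\{\min(2r,1),\ \sup_{\nu\in\tau}\frac{2rr_\nu}{r^2+r_\nu^2+(\xi-c_\nu)^2}\Big\},\qquad\beta=-\log\omega\ge0.
$$
The logarithm of each function in the maximum has both partial derivatives bounded by $1/r$. Hence $\beta$ satisfies (ii) without the constant $4$. Take a smooth probability density $\chi$ with compact support in $(-1,1)\times(\frac12,1)$, and define
$$
B(\xi,r)=\iint\beta(\xi',r')\,\frac1{r^2}\chi\Big(\frac{\xi'-\xi}r,\frac{r'}r\Big)\,d\xi'dr'.
$$
On the support of the kernel, $|\beta(\xi',r')-\beta(\xi,r)|\le2$. So $|B-\beta|\le2$, which gives (ii).

A derivative of order $j\ge1$ of the kernel has integral zero and $L^1$ norm $O(r^{-j})$. Subtracting the constant $\beta(\xi,r)$ under the differentiated integral gives the bounds in (i). Also $\beta=0$ for $r\ge\frac12$, so $B=0$ for $r\ge1$.

If $\delta\le\frac12$ and $r\ge\delta$, the terms with $r_\nu\le\delta^2$ are at most $2\delta\le\min(2r,1)$. Only finitely many $\nu$ can therefore affect $\omega$ there. This proves (iii).

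Suppose $B(\xi,r)$ does not tend to infinity. Then $\omega(\xi,r_j)>\delta$ for some $\delta>0$ and $r_j\to0$. For large $j$, the term of some $\nu_j\in\tau$ exceeds $\delta$. This forces $r_{\nu_j}<2r_j/\delta\to0$ and $|\xi-c_{\nu_j}|<r_{\nu_j}/\delta$. By Lemma 3.4(ii), $\tau$ is not well-founded.

Conversely, if $\nu\in\tau$ and $\xi\in I_\nu$, then $\omega(\xi,r_\nu)\ge2/3$ and so $B(\xi,r_\nu)\le3$. Lemma 3.4(i) completes the proof of (iv). $\square$

For $\varepsilon\in(0,1)$ and $0\le t\le1$ define
$$
\Gamma(t,\xi,z)=e^{-\varepsilon B(\xi,d)}S(t,z),
$$
with $\Gamma=0$ where $d=0$. For $t<0$ define $\Gamma(t,\xi,z)=\mathbb E\,\Gamma(0,\xi+W^\xi_{-t},z+\sqrt\lambda\,W^z_{-t})$. Finally, set
$$
\mathbf a_\tau=-\frac{2\Gamma_t+\Gamma_{\xi\xi}}{\Delta_z\Gamma}\quad\text{for }t>0,\qquad\mathbf a_\tau=\lambda\quad\text{for }t\le0.
$$

**Proposition 3.8.** *Let $\varepsilon$ be sufficiently small, independently of $\tau$. In Problem II, the control $\mathbf a_\tau$ is admissible and generates*
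$$
f(t,x,y)=(w-y_1)\Gamma(t,\xi,z),\qquad g(t,x)=x,\qquad V=0. \tag{8}
$$
*The function $\Gamma$ is continuous, and Lipschitz in $(\xi,z)$ uniformly in $t$. The quadruple depends continuously on $\tau$. It is an equilibrium if and only if $\tau$ is well-founded.*

*Proof.* **Step 1: bounds.** Count a time derivative as having order two. By homogeneity, the derivatives of order $j$ of $d$ and $S$ are $O(d^{1-j})$. By Lemma 3.7(i), the derivatives of order $j\ge1$ of $B(\xi,d)$ are $O(d^{-j})$. In particular $\nabla_{\xi,z}\Gamma$ is bounded, and the Lipschitz bound passes to $t\le0$. For $t>0$ the product rule gives
$$
-d\,e^{\varepsilon B}(2\Gamma_t+\Gamma_{\xi\xi})=N(\theta)+\varepsilon R_1,\qquad d\,e^{\varepsilon B}\Delta_z\Gamma=D(\theta)+\varepsilon R_2 .
$$
The derivatives of order $j\ge0$ of $R_1,R_2$ are $O(d^{-j})$, uniformly in $\tau$ and $\varepsilon$.

The functions $N$ and $D$ are bounded away from zero. So for small $\varepsilon$, the quotient $\mathbf a_\tau=(N+\varepsilon R_1)/(D+\varepsilon R_2)$ is well defined, its derivatives of order $j$ are $O(d^{-j})$, and
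$$
|\mathbf a_\tau-a_*|+d\,|\nabla_z(\sqrt{\mathbf a_\tau}-\sqrt{a_*})|\le C\varepsilon.
$$
Since $d\ge\sqrt t$, Lemma 3.6(i) lets us choose $\varepsilon$ so that
$$
\lambda\le\mathbf a_\tau\le\Lambda,\qquad t|\nabla_z\sqrt{\mathbf a_\tau}|^2\le\tfrac9{20}\qquad(t>0). \tag{9}
$$
Continuity in $\tau$ of $\mathbf a_\tau$ and $\Gamma$ follows from Lemma 3.7(iii) and the bound $|\Gamma|\le d$ for $t\ge0$.

**Step 2: admissibility.** The coefficients are constant for $t\le0$ and Lipschitz on $[s,1]\times\mathbb R^4$ for each $s>0$. It is therefore enough to solve the equation for $Z$ uniquely from time zero.

Suppose $Z$ and $Z'$ solve it on $[s,1]$, with the same noise and the same process $\xi$. Since $W^z$ has two components, (9) gives
$$
\frac{d}{dt}\mathbb E|Z_t-Z_t'|^2\le\frac9{10t}\,\mathbb E|Z_t-Z_t'|^2 .
$$
Suppose also that on $[0,s]$ both are stochastic integrals against $W^z$, with the same initial value and with integrands in $[0,\sqrt\Lambda]$. Then $\mathbb E|Z_s-Z_s'|^2\le2\Lambda s$. Gronwall's and Doob's inequalities yield
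$$
\mathbb E\sup_{0\le t\le1}|Z_t-Z_t'|^2\le8\Lambda s^{1/10}. \tag{10}
$$
Letting $s\searrow0$ proves pathwise uniqueness.

For existence, let $Z^{(s)}$ be constant on $[0,s]$ and solve the equation afterwards. By (10) these processes are Cauchy as $s\searrow0$. Their limit is a strong solution, because $\mathbf a_\tau$ is bounded and is continuous for $t>0$.

By the definition of $\mathbf a_\tau$ and Itô's formula, $\Gamma(s,\xi_s,Z_s)$ is a martingale for $s>0$. This extends to $s=0$ by continuity and to $s<0$ by the definition of $\Gamma$. Moreover $\Gamma(1,\xi,z)=S(1,z)$, since $d\ge1$ when $t=1$. As $w_T$ is independent of $Z_T$, we obtain (8).

**Step 3: the gain away from the singular points.** By (4) and (8),
$$
\mathcal G_h=\mathbb E\big[(w_{t+h}-w)\,\Gamma(t+h,\xi_{t+h},Z_{t+h})\big].
$$
Let $(t,z)\ne(0,0)$. Then $\Gamma$ is smooth near $(t,\xi,z)$ for times at least $t$, and it has linear growth. So for small $h$, the variable $\Gamma(t+h,\xi_{t+h},Z_{t+h})$ is an affine function of $(\xi_{t+h},Z_{t+h})$ up to an error
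$$
O(h+|\xi_{t+h}-\xi|^2+|Z_{t+h}-z|^2).
$$
Under every deviation, the martingale $w$ is orthogonal to $\xi$ and $Z$. Hence $\mathcal G_h=O(h^{3/2})$.

**Step 4: the gain at $t=0$, $z=0$.** Put $A_h=e^{-\varepsilon B(\xi,\sqrt h)}$ and $d_h=\sqrt{h+|Z_h|^2}$. We use Lemma 3.7(ii), the bound $|S|\le d$, and the inequality $|e^{\varepsilon v}-1|\le\varepsilon e^{|v|}$. They give
$$
|\Gamma(h,\xi_h,Z_h)-A_hS(h,Z_h)|\le\varepsilon A_h\,e^{4+|\xi_h-\xi|/\sqrt h}\,\frac{d_h^2}{\sqrt h}.
$$
The variable $(\xi_h-\xi)/\sqrt h$ is standard normal. The moments of $d_h/\sqrt h$ are bounded in terms of $\Lambda$. Hence there is $C_0=C_0(\Lambda)$ such that, for every deviation,
$$
\big|\mathcal G_h-A_h\mathbb E[(w_h-w)S(h,Z_h)]\big|\le C_0\varepsilon A_hh,\qquad\big|\mathbb E[(w_h-w)S(h,Z_h)]\big|\le C_0h .
$$
Our last requirement on $\varepsilon$ is $C_0\varepsilon\le c_0/2$.

If $\tau$ is well-founded, then $A_h\to0$ for every $\xi$, so $\mathcal G_h=o(h)$. Together with Step 3, this shows that $\mathbf a_\tau$ is an equilibrium.

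Otherwise take $\xi$ and $r_j$ from Lemma 3.7(iv). Let the deviation equal $\Lambda$ where the first coordinate exceeds its initial value $w$, and $\lambda$ elsewhere. It is admissible, since it makes $Z$ an explicit stochastic integral. For $h=r_j^2$, Lemma 3.6(ii) gives
$$
\mathcal G_h\ge\tfrac12c_0A_hh\ge\tfrac12c_0e^{-3}h. \tag{11}
$$
So $\mathbf a_\tau$ is not an equilibrium. $\square$

We can now prove the main result.

**Theorem 3.9.** *For each of Problems I and II there is a compact set $\mathcal K\subset\mathcal X$ with the following properties.*

*(i) Every member of $\mathcal K$ is generated by an admissible control and has $V=0$. Its functions $f,f_y,f_{yy},g$ are continuous and locally Lipschitz in $x$. The control is Lipschitz in Problem I, and smooth for $t\ne0$ in Problem II.*

*(ii) The equilibria in $\mathcal K$ form a complete coanalytic set.*

*Consequently, for every analytic notion of solution $\mathcal S$, either some equilibrium in $\mathcal K$ is not in $\mathcal S$, or some member of $\mathcal K\cap\mathcal S$ is not an equilibrium.*

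*Proof.* Let $\mathcal K$ be the image of $\mathrm{Tr}$ under the continuous map of Proposition 3.5 or Proposition 3.8. It is compact, and (i) follows from the constructions together with (6) and (8).

The members of $\mathcal K$ that are not equilibria are the image of the trees that are not well-founded, so they form an analytic set. The preimage of the equilibria is the set of well-founded trees. Theorem 2.5 now gives (ii). Since $\mathcal K\cap\mathcal S$ is analytic, it cannot equal the set of equilibria in $\mathcal K$. $\square$

**Remark 3.10.** In Problem I the theorem is insensitive to the class of deviations. The profitable deviation is constant, while (7) holds uniformly over all progressively measurable deviations. In Problem II we do use feedback deviations, as Definition 2.3 permits.

In both problems the players who can gain form a Lebesgue null set, so it matters that the equilibrium condition is imposed at every point. In Problem I, however, a path started at the point $\xi$ of Lemma 3.4(i) meets such a player at every time $t<1$.

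**Remark 3.11.** If a notion of solution is to be stable under uniform limits, ignoring null sets does not help. In Problem I, let $\gamma=\frac12\tanh$. Choose smooth nonnegative $1$-periodic functions $\chi_1,\chi_2$ with mean one and disjoint supports, and put
$$
\gamma_i^j(\xi)=\int_0^\xi\gamma'(v)\chi_i(jv)\,dv .
$$
The expansion (7) applies to these functions as well. It shows that the smooth controls $(0,\gamma_1^j,\gamma_2^j)$ are equilibria for all large $j$. It also shows that their uniform limit $(0,\gamma,\gamma)$ violates the equilibrium condition at every point.

### 3.1 One continuous derivative is enough

The next result shows that "locally Lipschitz" cannot be replaced by "continuously differentiable" in Theorem 3.9. It requires neither ellipticity nor continuity of the control.

**Theorem 3.12.** *Let Assumption 2.1 hold, and let an admissible control $\hat{\mathbf u}$ generate $(\hat{\mathbf u},V,f,g)$. Suppose that $f,f_y,f_{yy},f_{yx},g,g_x$ exist and are continuous for $t<T$. Then $\hat{\mathbf u}$ is an equilibrium if and only if $V$ is a viscosity solution of (5) in $(-1,T)\times\mathbb R^n$.*

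*Proof.* Fix $(t,x)$ and a deviation $\mathbf u$. Write $u_s=\mathbf u(s,X_s)$, $X'=X_{t+h}$ and $Y=X'-x$. All $L^p$ norms of $Y$ are $O(\sqrt h)$, and $f,f_y,f_{yy},g,V$ have polynomial growth. Thus, for fixed $\rho>0$, the event $\{|Y|>\rho\}$ is negligible in the expansions below. We have
$$
\mathbb EY=\mathbb E\int_t^{t+h}\mu(t,x,u_s)\,ds+o(h),\qquad\mathbb EYY^T=\mathbb E\int_t^{t+h}\sigma\sigma^T(t,x,u_s)\,ds+o(h).
$$

Expand $f$ to second order in $y$, and then $f_y$ to first order in $x$, both at time $t+h$. By continuity of the derivatives,
$$
\mathbb E[f(t+h,X',X')-f(t+h,X',x)]=f_y\cdot\mathbb EY+\mathbb E[Y^T(f_{yx}+\tfrac12f_{yy})Y]+o(h).
$$
Next let $g'=g(t+h,X')$ and $m=\mathbb Eg'$. Then $m\to g(t,x)$, and $g'-m=g_xY+o(\sqrt h)$ in every $L^p$. Expand $G$ about $(x,m)$. The term linear in $g'-m$ has mean zero, so
$$
\mathbb E[G(X',g')]-G(x,m)=G_y\cdot\mathbb EY+\tfrac12\mathbb E[Y^TK^T\nabla^2G\,KY]+o(h).
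$$
Since $V(t+h,X')=f(t+h,X',X')+G(X',g')$, formula (4) becomes
$$
\mathcal G_h=\mathbb E\Big[V(t+h,X')-V(t,x)-\int_t^{t+h}L^{u_s}(t,x)\,ds\Big]+o(h). \tag{12}
$$

*Necessity.* Let a smooth function $\varphi$ touch $V$ from above at $(t,x)$. Take $\mathbf u=\hat{\mathbf u}$, so that $\mathcal G_h=0$. Then (12) and Itô's formula give $\sup_u(\mathbf A^u\varphi-L^u)(t,x)\ge0$.

Let $\varphi$ instead touch $V$ from below. A constant deviation $u$ has $\mathcal G_h\ge h(\mathbf A^u\varphi-L^u)(t,x)+o(h)$. If $\hat{\mathbf u}$ is an equilibrium, it follows that $\sup_u(\mathbf A^u\varphi-L^u)(t,x)\le0$.

*Sufficiency.* We use a standard consequence of the comparison theorem for Bellman equations [2, Chapter V]. Let $v$ and $\ell^u$ be bounded and uniformly continuous, the latter jointly in $(s,x,u)$. If $\sup_u(\mathbf A^uv-\ell^u)\le0$ in the viscosity sense on $(t,t+h)\times\mathbb R^n$, then every control satisfies
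$$
v(t,x)\ge\mathbb E\Big[v(t+h,X')-\int_t^{t+h}\ell^{u_s}(s,X_s)\,ds\Big]. \tag{13}
$$

To apply this we localize $V$. Fix $h_0$ with $0<h_0<T-t$, and let $Q=[t,t+h_0]\times\{|x'-x|\le1\}$. Put $M=1+\max_Q|V|$ and $\psi(x')=2M|x'-x|^4$. Define $v=\min(V+\psi,M)$ on $Q$ and $v=M$ for $|x'-x|>1$. This function is bounded and uniformly continuous, because $V+\psi>M$ where $|x'-x|=1$.

Choose a continuous cutoff $0\le\chi\le1$ with $\chi(x)=1$ and support in $\{\psi<1\}$. Set
$$
\ell^u=\chi\,(L^u+\mathbf A^u\psi)+(1-\chi)\max_{Q\times U}|L^u+\mathbf A^u\psi|.
$$
Then $\ell^u\ge L^u+\mathbf A^u\psi$ on $Q$, and $\ell^u\ge0$ wherever $v=M$. A test function touching $v$ from below touches either $V+\psi$ or the constant $M$ from below. So $v$ satisfies the required viscosity inequality.

Finally, $v(t,x)=V(t,x)$, $\ell^u(t,x)=L^u(t,x)$ and $\mathbb E|v-V|(t+h,X')=O(h^2)$. Hence (12) and (13) give $\mathcal G_h\le o(h)$. $\square$

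### 3.2 A problem with a running reward

Problems I and II have many equilibria. We now add a smooth running reward that leaves essentially one candidate on $\{t>0\}$. This turns Theorem 3.9 into a statement about existence.

Keep the dynamics of Problem II and consider
$$
J(t,x,\mathbf u)=\mathbb E_{t,x}\Big[\int_t^TH(s,X_s,\mathbf u(s,X_s))\,ds+(w_T-w)S(1,Z_T)\Big]. \tag{14}
$$
This is a special case of [8, Section 3.2]. Equilibria are defined as before, and the running reward is included in $f$.

We use Krylov's estimate [6, Section 2.3]: under every control with values in $[\lambda,\Lambda]$,
$$
\mathbb E_{t,x}\int_t^1|\varphi(s,X_s)|\,ds\le C\|\varphi\|_{L^5([-1,1]\times\mathbb R^4)} . \tag{15}
$$

Let $Q=(s_0,s_1)\times\mathbb R^4$ and $l=s_1-s_0$. For $\alpha\in(0,1]$ put $\rho_\alpha=e^{-\alpha\sqrt{1+|x|^2}}$ and $\|v\|_\alpha=\|\rho_\alpha v\|_{L^2(Q)}$. Let $\mathcal W_\alpha$ be the space of functions $v$ with $v(s_1,\cdot)=0$ for which $v,v_t,\nabla v,\nabla^2v$ have finite norm.

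**Lemma 3.13.** *There are $l_0,C>0$, depending only on $\lambda$ and $\Lambda$, such that the following holds for $l\le l_0$.*

*(i) For every Borel $a:Q\to[\lambda,\Lambda]$ and $v\in\mathcal W_\alpha$,*
$$
\|v_t\|_\alpha+\|\nabla^2v\|_\alpha+l^{-1/2}\|\nabla v\|_\alpha+l^{-1}\|v\|_\alpha\le C\|\mathbf A^av\|_\alpha .
$$

*(ii) Let $\mathbf a$ be admissible and let $q$ be Borel with at most linear growth. Then $v(t,x)=\mathbb E_{t,x}\int_t^{s_1}q(s,X^{\mathbf a}_s)\,ds$ belongs to $\mathcal W_\alpha$, and $\mathbf A^{\mathbf a}v=-q$ a.e.*

*(iii) For $v\in\mathcal W_\alpha$ and a constant control $u$,*
$$
h^{-1}\big(\mathbb E_{t,x}[v(t+h,X^u_{t+h})]-v(t,x)\big)\to\mathbf A^uv\quad\text{in }L^2_{\rm loc}(Q).
$$

*Proof.* (i) First omit the weight. Multiply
$$
\mathbf A^av=v_t+\tfrac12(v_{ww}+v_{\xi\xi})+\tfrac12a\Delta_zv
$$
by $\Delta_zv$ and integrate over $Q$. The first term contributes $\frac12\|\nabla_zv(s_0)\|^2_{L^2}\ge0$. The second contributes a nonnegative amount by Plancherel's theorem. Hence $\|\Delta_zv\|\le(2/\lambda)\|\mathbf A^av\|$, and therefore $\|v_t+\frac12\Delta v\|\le C\|\mathbf A^av\|$.

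The energy identity for the heat operator now bounds $\|v_t\|$, $\|\nabla^2v\|$ and $\sup_t\|\nabla v(t)\|_{L^2}$. Together with $\|v\|\le l\|v_t\|$, this gives the unweighted estimate.

Apply that estimate to $\rho_\alpha v$. The commutator terms are bounded by $C(\|v\|_\alpha+\|\nabla v\|_\alpha)$, and can be absorbed when $l$ is small.

(ii) Choose mollifications $a_j$ of $\mathbf a$ with values in $[\lambda,\Lambda]$, and functions $q_j\in C_c^\infty$ with a common linear growth bound, such that $a_j\to\mathbf a$ and $q_j\to q$ a.e. The corresponding functions $v_j$ are smooth with bounded derivatives and solve $\mathbf A^{a_j}v_j=-q_j$. By (i) they are bounded in $\mathcal W_\alpha$.

For a fixed initial point, the laws of $X^{a_j}$ are tight. By (15), which is uniform in $j$, every limit is a weak solution of the equation with coefficient $\mathbf a$; this is the argument of [6, Section 2.6]. Admissibility gives uniqueness in law, so the limit is the law of $X^{\mathbf a}$.

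Approximating $q$ in $L^5_{\rm loc}$ by continuous functions, and using (15) and the uniform moment bounds, we obtain $v_j\to v$ pointwise. Hence $v_j\to v$ weakly in $\mathcal W_\alpha$. Since $a_j\to\mathbf a$ boundedly a.e., the equation passes to the limit.

(iii) For smooth $v$, the quotient equals $h^{-1}\int_0^h\mathbb E_{t,x}[\mathbf A^uv(t+s,X^u_{t+s})]\,ds$. By density this identity holds a.e. for every $v\in\mathcal W_\alpha$. Time translation and Gaussian convolution are strongly continuous in the weighted $L^2$ space, which proves the claim. $\square$

Let $C_b^\infty$ denote the smooth functions on $[-1,1]\times\mathbb R^4\times U$ with bounded derivatives of all orders, with the topology of uniform convergence of each derivative.

**Theorem 3.14.** *There is a compact set $\mathcal H\subset C_b^\infty$ of running rewards, each concave in $u$, such that the set of $H\in\mathcal H$ for which (14) has an equilibrium is complete coanalytic. In particular, no Borel or analytic condition on $H\in\mathcal H$ is necessary and sufficient for existence. Here equilibria are sought among all admissible controls.*

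*Proof.* Let $\kappa(t)=e^{-1/t}$ for $t>0$ and $\kappa(t)=0$ for $t\le0$. Put
$$
H_\tau(t,x,u)=-\kappa(t)\big(u-\mathbf a_\tau(t,x)\big)^2 .
$$
For $t>0$, the derivatives of $\mathbf a_\tau$ are bounded by powers of $1/t$, uniformly in $\tau$. On each set $\{t\ge\delta\}$ with $\delta>0$, the control is locally constant in $\tau$. So $\tau\mapsto H_\tau$ is a continuous map into $C_b^\infty$. Let $\mathcal H$ be its image. As in the proof of Theorem 3.9, it suffices to show that the problem with reward $H_\tau$ has an equilibrium exactly when $\tau$ is well-founded.

If $\tau$ is well-founded, then $\mathbf a_\tau$ remains an equilibrium. Indeed, $H_\tau$ vanishes along $\mathbf a_\tau$ and is nonpositive along every deviation.

Conversely, let $\mathbf a$ be any equilibrium, and put $\zeta=\mathbf a-\mathbf a_\tau$. We claim that $\zeta=0$ a.e. on $\{t>0\}$.

Fix $t_1\in(0,1)$, and let $t_1\le s_0<s_1\le1$ with $l\le l_0$. Assume that $\zeta=0$ a.e. on $(s_1,1)\times\mathbb R^4$, which is vacuous when $s_1=1$. The function $k=\frac12\Delta_z\Gamma$ satisfies $\mathbf A^{\mathbf a}\Gamma=k\zeta$ and $|k|\le Ct_1^{-1/2}$ for $t\ge t_1$. Apply Itô's formula to $(w_s-y_1)\Gamma$ under $\mathbf a$. By (15), the integrals over $(s_1,1)$ vanish. So on $Q$ the control $\mathbf a$ generates
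$$
f(t,x,y)=(w-y_1)\Gamma+m-y_1p,\qquad V=m-wp,
$$
where
$$
p=\mathbb E_{t,x}\int_t^{s_1}k\zeta\,ds,\qquad m=\mathbb E_{t,x}\int_t^{s_1}(w_sk\zeta-\kappa\zeta^2)\,ds .
$$
By Lemma 3.13(ii), $p,m\in\mathcal W_{1/2}$. Hence $V\in\mathcal W_1$, and a.e. in $Q$,
$$
\mathbf A^{\mathbf a}p=-k\zeta,\qquad\mathbf A^{\mathbf a}m-w\mathbf A^{\mathbf a}p=\kappa\zeta^2,\qquad\mathbf A^{\mathbf a}V=\kappa\zeta^2-p_w . \tag{16}
$$

Consider a constant deviation $u$. By independence, the term $(w-y_1)\Gamma$ contributes nothing to its gain. By Lemma 3.13(iii) and (16), along some sequence $h\searrow0$ the ratio $\mathcal G_h/h$ converges a.e. to
$$
H_\tau(t,x,u)+\mathbf A^um-w\mathbf A^up=-\kappa(u-\mathbf a_\tau)^2+\kappa\zeta^2+\tfrac12(u-\mathbf a)\Delta_zV .
$$
Since $\mathbf a$ is an equilibrium, this expression is nonpositive a.e. Using a countable dense set of $u$ and continuity, we see that outside one null set it is nonpositive for all $u\in U$. The choice $u=\mathbf a_\tau(t,x)$ gives
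$$
\kappa\zeta^2\le\tfrac12\zeta\Delta_zV\quad\text{a.e. in }Q.
$$

In particular $\kappa|\zeta|\le\frac12|\Delta_zV|$. Moreover, $\kappa\zeta^2=\frac12\vartheta\zeta\Delta_zV$ a.e. for a Borel function $\vartheta$ with values in $[0,1]$. The coefficient $\tilde a=\mathbf a-\vartheta\zeta$ lies between $\mathbf a$ and $\mathbf a_\tau$, and (16) becomes $\mathbf A^{\tilde a}V=-p_w$. Applying Lemma 3.13(i) first to $V$ and then to $p$, we obtain
$$
\kappa(t_1)\|\zeta\|_1\le\tfrac12\|\Delta_zV\|_1\le C\|p_w\|_1\le C\,(l/t_1)^{1/2}\|\zeta\|_1 .
$$
So $\zeta=0$ a.e. in $Q$ whenever $l$ is below a threshold that does not depend on $s_1$. Finitely many such steps lead from $1$ to $t_1$. Since $t_1$ was arbitrary, the claim follows.

By (15), the process $X^{\mathbf a}$ started at any time $t\ge0$ spends zero time in $\{\zeta\ne0\}$. It therefore coincides with $X^{\mathbf a_\tau}$ and collects no running reward. Thus $\mathbf a$ generates the functions (8) for $t\ge0$.

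If $\tau$ were not well-founded, the deviation in (11) would gain at least
$$
\tfrac12c_0e^{-3}h-\Lambda^2h\,e^{-1/h}
$$
along a sequence $h\searrow0$. This contradicts the assumption that $\mathbf a$ is an equilibrium. $\square$
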